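# Learning shared and individual structure from thresholded correlation networks without loss of information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replicated dynamic networks in neuroscience are usually built by thresholding correlations computed in short time windows. Thresholding is widely believed to discard information. We prove that, for a fixed window length and a growing number of nodes, it asymptotically discards none. A parameter-free randomisation turns the binary networks into matrices whose law approaches that of the correlation matrices, so the two experiments are equivalent in the sense of Le Cam. The signal may have arbitrary community, hub and subject structure, and the randomisation need not know the thresholds. For Gaussian data, the Fisher information lost is a vanishing fraction of that in the raw recordings, uniformly over all well-conditioned correlation matrices and for any number of subjects. The main tool is a polynomial-time algorithm that recovers the standardised time series of $n$ nodes from one graph with error $O(\log n/n)$, which is optimal up to the logarithm. The equivalence fails for windows longer than a multiple of $\log n$.

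Keywords: Replicated time-varying networks; Correlation thresholding; Asymptotic equivalence; Mixed-effects model; Random geometric graph.

## 1 Introduction

Dynamic brain networks are computed rather than observed. The recordings of $n$ regions are cut into short windows, a correlation matrix is formed in each window, and an edge is drawn wherever a correlation exceeds a threshold. Li, von Sachs and Pircalabelu (2026), for instance, threshold at 0.55 the absolute correlations of $n=360$ regions in windows of 30 time points. Extending Zhang et al. (2020), they fit a mixed-effects degree-corrected block model in order to tell apart shared connectivity, hubs and subject effects. Their theory keeps $n$ fixed and takes the edges to be conditionally independent.

Behind any such analysis lies the question of how much the networks reveal about shared and individual structure. A single thresholded correlation certainly carries less information than the correlation itself. Network summaries also depend on the threshold (Garrison et al., 2015), and differences in density confound comparisons between subjects (van den Heuvel et al., 2017). For these reasons thresholding is often discouraged; see Masuda et al. (2025). However, the edges are strongly dependent when nodes outnumber time points, and losses on single edges need not add up to a loss for the network.

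Existing theory does not settle the question. Hero and Rajaratnam (2011) study thresholded correlations for a fixed sample size and growing dimension, using the representation of standardised series as points on a sphere. Levin (2026) studies spectral embeddings of correlation networks. On the sphere, a thresholded network is a random geometric graph (Bubeck et al., 2016). For such graphs in fixed dimension, the reconstruction guarantees known to us are of order $n^{-1/2}$ at best (Araya Valdivia and De Castro, 2019; Dani et al., 2024). Errors of order $1/n$ are familiar from one-bit compressed sensing (Jacques et al., 2013), but there the measurement directions are known.

We show that the binary network is asymptotically sufficient for the correlation matrix. The proof has two parts. First, the graph determines all the points, and the threshold, with error $O(\log n/n)$, even though their distributions are unknown and differ between nodes. Second, a small amount of added noise hides this error while changing the law of the data only at second order. Adding noise to undo a discretisation is a standard device in asymptotic equivalence (Brown and Low, 1996; Nussbaum, 1996). Here it requires an error of $o(n^{-3/4})$, so root-$n$ reconstruction would not suffice.

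Section 2 introduces the model. Section 3 states the results and describes the algorithm, and Section 4 discusses their limits. All proofs are in the Appendix.

**Notations.** We write $S$ for the unit sphere of $\mathbb R^d$ and $\nu$ for its uniform probability measure. Densities on $S$ are relative to $\nu$. The Euclidean norm is $|\cdot|$, the operator norm of a matrix is $\|\cdot\|$, and $\|V\|_n^2=n^{-1}\sum_i|V_i|^2$. The squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2$ is jointly convex and subadditive over products, and $H$ bounds the total variation distance. Constants $c,C>0$ may change between lines and never depend on $n$.

## 2 Thresholded correlation networks with mixed effects

Each of $M$ subjects is observed in $T$ disjoint windows of length $w$, which gives $L=MT$ snapshots. Omitting the snapshot index, node $i$ records
$$X_i=Y_i+\varsigma_i g_i\in\mathbb R^w,\qquad i=1,\dots,n. \tag{1}$$
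The noise vectors $g_i\sim\mathcal N(0,I_w)$ are independent across nodes and snapshots. They are also independent of the collection $\Xi$ of all signals $Y_i$ and noise levels $\varsigma_i>0$.

The law of $\Xi$ is arbitrary and carries all the structure of interest. One example is
$$Y_i=\exp\{\theta_i(u)+\omega_{m,i}(u)\}\,f_{m,c_i}(u)$$
for subject $m$ at time $u$. Here the community factors $f_{m,g}$ have a shared covariance $Z(u)$, the $\theta_i$ are shared hub trajectories, and the $\omega_{m,i}$ are individual deviations. Signals may be non-Gaussian and dependent across nodes, windows and subjects.

Put $d=w-1$, and let $E$ be a $d\times w$ matrix with orthonormal rows orthogonal to $\mathbf 1_w$. Define
$$\mu_i=EY_i/\varsigma_i,\qquad U_i=EX_i/|EX_i|\in S .$$
The Pearson correlation of nodes $i$ and $j$ is $\langle U_i,U_j\rangle$. The weighted and the binary network are
$$R_{ij}=\rho(\langle U_i,U_j\rangle),\qquad A_{ij}=\mathbb 1(R_{ij}>\tau). \tag{2}$$
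Here $\rho(r)=r$ (the *signed rule*) or $\rho(r)=|r|$ (the *absolute rule*), and $A_{ii}=1$. The threshold $\tau$ may differ between snapshots and may depend on the data, as it does when the edge density is prescribed.

A *copy* of $U=(U_i)$ is a configuration $(\chi_iOU_i)$ with $O$ orthogonal. The signs $\chi_i$ equal $1$ under the signed rule and are arbitrary under the absolute rule. All copies give the same $R$.

## 3 Estimation

### 3.1 Reconstruction and asymptotic sufficiency

**Assumption 1.** Fix $\tau_0\in(0,1/2)$ and $b\ge1$.

(i) The window length $w\ge6$ is fixed.

(ii) The threshold lies in $[\tau_0,1-\tau_0]$.

(iii) The signals satisfy $n^{-1}\sum_i|\mu_i|^w\le b$.

Part (iii) bounds an average of the signal-to-noise ratios, so individual hubs may be much stronger than other nodes. Given $\Xi$, the $U_i$ are independent. Under (iii), their densities $q_i$ satisfy
$$1/B\le \bar q:=n^{-1}\textstyle\sum_i q_i\le B \tag{3}$$
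for some $B=B(w,b)$; see Section A.4. The first theorem uses only this property.

**Theorem 1 (Reconstruction).** *Fix $d\ge5$, $\tau_0$ and $B$. There is a randomised polynomial-time algorithm that maps a graph to a pair $(\hat U,\hat\tau)$ and has the following property. Let $U_1,\dots,U_n$ be independent with densities satisfying (3). For large $n$, with probability at least $1-n^{-10}$, simultaneously for all $\tau\in[\tau_0,1-\tau_0]$, its output on the graph (2) satisfies*
$$\|\hat U-U^*\|_n+|\hat\tau-\tau|\le C\,\frac{\log n}{n}$$
*for some copy $U^*$ of $U$. The constant $C$ and the required size of $n$ depend only on $(d,\tau_0,B)$.*

**Remark 1.** The rate for $\hat U$ is optimal up to the logarithm, even for uniform points and known $\tau$. In stereographic coordinates, the edges are signs of polynomials of bounded degree in $(d-1)n$ variables. By Warren (1968), at most $(Cn)^{(d-1)n}$ graphs occur with positive probability. A Chernoff bound and a net of orthogonal matrices show that $U$ lies within $r$ of a copy of a given configuration with probability at most $(C/r)^{d^2}(Cr)^{(d-1)n}$. For $r=c/n$ with $c$ small, the product of the two bounds tends to zero.

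From now on, $R$ and $A$ denote the collections over all snapshots.

**Theorem 2 (Asymptotic sufficiency).** *Suppose that Assumption 1(i) holds. Let $\mathcal F$ be the event that (ii) or (iii) fails in some snapshot. There is a Markov kernel from graphs to matrices, depending only on $(n,w,\tau_0,b,\rho)$, with the following property. Let $\tilde R$ be obtained by applying it independently to each graph. Then, for every $L$, every law of $\Xi$ and every choice of thresholds,*
$$H^2\big(\mathrm{Law}(\Xi,\tilde R),\ \mathrm{Law}(\Xi,R)\big)\le C\Big\{L\,\frac{(\log n)^{4/3}}{n^{1/3}}+\mathbb P(\mathcal F)\Big\}. \tag{4}$$
*The constant multiplying $\mathbb P(\mathcal F)$ may be taken to be 8.*

The kernel uses neither the law of the signal nor the thresholds. Thus any analysis of the weighted networks can be imitated from the binary ones. In particular, differences in density caused by subject-specific thresholds cost nothing asymptotically.

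In the two corollaries, the thresholds are known functions of $R$ with values in $[\tau_0,1-\tau_0]$. Then $A$ is a function of $R$.

**Corollary 1 (Equivalence).** *Consider any family of laws of $\Xi$ over which $\mathbb E|\mu_i|^w$ is bounded uniformly in $i$, $n$ and the snapshot. For fixed $L$, the Le Cam distance between observing $A$ and observing $R$ tends to zero as $n\to\infty$. If Assumption 1(iii) holds almost surely, the same is true for $L=o\{n^{1/3}(\log n)^{-4/3}\}$.*

The next result concerns Fisher information. Since information adds over independent subjects, the result can be applied to one subject and then holds for every $M$.

**Corollary 2 (Information).** *(i) Let the law of $\Xi$ depend on a real parameter and be differentiable in quadratic mean, with score $\dot\ell$. Let $I_A$ and $I_R$ be the Fisher informations in $A$ and $R$, and let $\Delta$ be the total variation distance between the laws in (4). Then*
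$$0\le I_R-I_A\le 8\,\Delta^{1/3}\,(\mathbb E\dot\ell^4)^{1/2}.$$

*(ii) Let the $w$ time points of a snapshot be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is any correlation matrix with $\lambda_{\min}(\Sigma)\ge\kappa>0$. For a symmetric perturbation $D$ of $\Sigma$, let $I_X(D)=\frac w2\operatorname{tr}\{(\Sigma^{-1}D)^2\}$ be the information in the raw recordings. There is a sequence $\epsilon_n\to0$, depending only on $(w,\tau_0,\kappa)$, such that*
$$0\le I_R(D)-I_A(D)\le\epsilon_n\,I_X(D)\qquad\text{for all }\Sigma\text{ and }D .$$

**Remark 2.** Consider the hub parameter that multiplies all correlations of node $i$ by $1+\beta$. With $e_i$ the $i$th basis vector,
$$D=e_ie_i^\top\Sigma+\Sigma e_ie_i^\top-2e_ie_i^\top,\qquad\text{so that}\qquad I_X\le8w/\kappa^2 .$$
If some off-diagonal $|\Sigma_{ij}|$ is bounded away from zero, then so is $I_R$, because $\mathbb E R_{ij}^2$ has a positive derivative in $\Sigma_{ij}^2$. Hence $I_A/I_R\to1$, and $I_A$ stays between two positive constants. In contrast, an independent-edge model with edge probabilities bounded away from 0 and 1 assigns information of order $n$ to a degree parameter. The network is therefore as informative about a hub as the correlations are, but far less informative than independent edges would suggest.

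Short windows are essential.

**Proposition 1.** *Fix $\tau\in(0,1)$. There is a constant $C_\tau$ such that, if $w\ge C_\tau\log n$, the Le Cam distance between $A$ and $R$ stays bounded away from zero. This already happens for a family of two Gaussian equicorrelation models.*

### 3.2 Local convex reconstruction

The algorithm uses two small constants $\gamma$ and $\epsilon_1$, which are chosen in Section A.3.

**Initialisation.** Partition $S$ into finitely many cells of positive measure and diameter at most $\gamma$, and pick a centre in each cell. Draw a list $J$ of $\lceil C_\gamma\log n\rceil$ nodes uniformly with replacement. Call a pair $(V,\tau')$, with $V\in S^n$, *$\gamma$-admissible* if:

(a) $\tau'\in[\tau_0/2,1-\tau_0/2]$;

(b) for each cell $\mathcal C$, the proportion of $j\in J$ with $V_j\in\mathcal C$ lies in $[\nu(\mathcal C)/(2B),\,2B\nu(\mathcal C)]$;

(c) $(2A_{ij}-1)\{\rho(\langle V_i,V_j\rangle)-\tau'\}\ge-3\gamma$ for all $i\le n$ and $j\in J$.

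Search for an admissible pair $(V^0,\tau^0)$ made of cell centres and a threshold in $\gamma\mathbb Z$. There are polynomially many choices for $\tau^0$ and $(V_j^0)_{j\in J}$. Given such a choice, the other nodes can be placed one at a time. If no admissible pair exists, return anything.

**Refinement.** For $z_i\perp V_i^0$ with $|z_i|\le\epsilon_1$, put
$$V_i(z)=(1-|z_i|^2)^{1/2}V_i^0+z_i,\qquad G_{ij}(z)=\rho(\langle V_i(z),V_j(z)\rangle).$$
Let $\mathcal E$ be the set of pairs $i\ne j$ with $G_{ij}(0)\ge\tau_0/2$. For these pairs, $G_{ij}$ is smooth.

Start from $z^0=0$. Given $z^k$, let $(z^{k+1},\tau^{k+1},u)$ minimise $\|u\|_n^2$ over such $z$, over $\tau'\in\mathbb R$ and over $u\in[0,\infty)^n$, subject to
$$\textstyle\sum_i\langle z_i,WV_i^0\rangle=0\quad\text{for all antisymmetric }W, \tag{5}$$
$$(2A_{ij}-1)\{G_{ij}(z^k)+\nabla G_{ij}(0)^\top(z-z^k)-\tau'\}\ge-u_i-u_j,\qquad (i,j)\in\mathcal E. \tag{6}$$
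This is a convex programme. After $k=\lceil\log_2n\rceil$ steps, return $\hat U=V(z^k)$ and $\hat\tau=\tau^k$. Numerical errors of order $n^{-4}$ are absorbed by the bounds below.

**Randomisation.** The kernel of Theorem 2 moves each $\hat U_i$ by an independent Brownian motion on $S$ for time $h=(\log n/n)^{2/3}$. It then forms the matrix $R$ of (2) from the moved points.

## 4 Discussion

With short windows and many nodes, one bit per pair of nodes retains asymptotically all that the correlations say about shared and individual structure. Much of this information lies in the dependence between edges, which block model likelihoods leave out.

The results have limits. The window length is fixed, and the range between fixed $w$ and $w\asymp\log n$ remains open. The constants come partly from a compactness argument, and the exponent of the running time depends on $w$. We therefore make no numerical claim for $n=360$ and $w=30$. The windows must be disjoint, so with half-overlapping windows Theorem 2 covers every second one. Finally, we do not expect the exponent $1/3$ in (4) to be optimal.

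## Appendix: Proofs

### A.1 Definitions

Let $T_\tau$ be the operator that averages a function over $\{y\in S:\langle x,y\rangle=\tau\}$. On spherical harmonics of degree $k$, it acts as multiplication by the normalised Gegenbauer polynomial $\lambda_k(\tau)$. Laplace's integral gives
$$|\lambda_k(\tau)|\le\mathbb E\{\tau^2+(1-\tau^2)\xi^2\}^{k/2},$$
where $\xi$ is a coordinate of a uniform point on the sphere of $\mathbb R^{d-1}$. Hence $\lambda_k(\tau)\to0$ uniformly on compact subsets of $(-1,1)$. So $T_\tau$ is compact and is norm-continuous in $\tau$.

For a square-integrable tangent vector field $\zeta$ on $S$, define the self-adjoint operator $K_\tau$ by
$$\langle\zeta,K_\tau\zeta\rangle=\mathbb E\big[\langle\zeta(x),y\rangle\langle x,\zeta(y)\rangle\big]=\sum_{a,b}\langle\zeta_ax_b,\;T_\tau(x_a\zeta_b)\rangle_{L^2}.$$
Here $(x,y)$ is uniform on $\{\langle x,y\rangle=\tau\}$. The operator $K_\tau$ is also compact and norm-continuous. With $c_\tau=(1-\tau^2)/(d-1)$,
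$$\mathbb E\big(\langle\zeta(x),y\rangle+\langle x,\zeta(y)\rangle\big)^2=2\langle\zeta,(c_\tau+K_\tau)\zeta\rangle. \tag{A.1}$$
A *rotation field* is a field $x\mapsto Wx$ with $W$ antisymmetric.

### A.2 Preliminary lemmas

Lemma A1 is a stable version of a theorem of Beckman–Quarles type; see Gehér (2020) for exact results on spheres. We give a direct proof that allows two different thresholds.

**Lemma A1.** *For every $\epsilon>0$ there is $\gamma>0$, independent of $n$, with the following property. If $(U,\tau)$ and $(V,\tau')$ are $\gamma$-admissible for the same $A$ and $J$, then $|\tau-\tau'|\le\epsilon$ and $\max_i|V_i-U_i^*|\le\epsilon$ for some copy $U^*$ of $U$.*

**Lemma A2.** *There is $c_1>0$ such that $\langle\zeta,(c_\tau+K_\tau)\zeta\rangle\ge c_1\|\zeta\|_{L^2}^2$ for all $\tau\in[\tau_0/2,1-\tau_0/2]$ and all tangent fields $\zeta$ orthogonal to the rotation fields.*

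**Lemma A3.** *Let the $U_i$ be as in Theorem 1. Let $k$ be a symmetric kernel with $|k|\le\Lambda$ and $\sup_x\int k(x,y)^2\,d\nu(y)\le\Lambda$, where $\Lambda\log n\le n$. Let $\kappa_k$ be its operator norm on $L^2(\nu)$. With probability at least $1-n^{-20}$,*
$$n^{-1}\big\|\big(k(U_i,U_j)\mathbb 1(i\ne j)\big)_{i,j}\big\|\le C\big\{\kappa_k+(\Lambda\log n/n)^{1/2}\big\},$$
*where $C$ depends only on $B$.*

**Lemma A4.** *Let the $U_i$ be as in Theorem 1. There are constants $\epsilon_0,C_0,C$ such that, with $s=C_0\log n/n$ and $n$ large, the following holds with probability at least $1-n^{-11}$.*

*First, $n^{-1}\sum_iU_iU_i^\top\succeq I/C$. Second, let $\tau\in[\tau_0,1-\tau_0]$, $\tau'\in\mathbb R$, $u\in[0,\infty)^n$ and $V\in S^n$ satisfy $\epsilon:=\max_i|V_i-U_i|\le\epsilon_0$ and*
$$\operatorname{sign}(\langle U_i,U_j\rangle-\tau)\,(\langle V_i,V_j\rangle-\tau')\ge-u_i-u_j\quad\text{whenever }0<|\langle U_i,U_j\rangle-\tau|\le3s. \tag{A.2}$$
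*Then some orthogonal $O$ satisfies $\|O-I\|\le C\epsilon$ and*
$$\|V-OU\|_n+|\tau'-\tau|\le C(s+\|u\|_n).$$

**Proof of Lemma A1.** Suppose not, and take a sequence of counterexamples with $\gamma\to0$. Let $\mathbb X=S$ under the signed rule and $\mathbb X=S/\{\pm1\}$ under the absolute rule. Write $\mathrm{cap}_\tau(x)=\{y\in\mathbb X:\rho(\langle x,y\rangle)>\tau\}$.

*Step 1. A limiting homeomorphism.* Along a subsequence:

- the two thresholds converge, to limits again called $\tau$ and $\tau'$;
- the empirical laws of $(U_j,V_j)_{j\in J}$ converge weakly to a measure $\pi$ on $\mathbb X^2$;
- the sets $\{(U_i,V_i):i\le n\}$ converge in Hausdorff distance to a compact set $\Gamma\supset\operatorname{supp}\pi$.

By (b), both marginals of $\pi$ have densities bounded above and away from zero. In particular, $\Gamma$ projects onto both factors.

Let $(x,x')\in\Gamma$ and $(y,y')\in\operatorname{supp}\pi$. By (c), the numbers $\rho(\langle x,y\rangle)-\tau$ and $\rho(\langle x',y'\rangle)-\tau'$ cannot have strictly opposite signs. Boundaries of caps are null sets, so
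$$\mathbb 1\{y\in\mathrm{cap}_\tau(x)\}=\mathbb 1\{y'\in\mathrm{cap}_{\tau'}(x')\}\qquad\text{for $\pi$-almost all }(y,y').$$
Caps with the same threshold and different centres differ on a set of positive measure. Hence $\Gamma$ is the graph of a bijection $f$, which is a homeomorphism by compactness. Each cap is the interior of its closure, so the last display gives $f(\mathrm{cap}_\tau(x))=\mathrm{cap}_{\tau'}(f(x))$.

Under the absolute rule, lift $f$ to a homeomorphism of $S$. The lift maps the component of the double cap that contains $x$ onto the component that contains $f(x)$. Taking boundaries, we obtain under either rule a homeomorphism $f$ of $S$ with
$$\langle x,y\rangle=\tau\iff\langle f(x),f(y)\rangle=\tau'. \tag{A.3}$$

*Step 2. The map is orthogonal.* Take unit vectors $x_1,\dots,x_{d-2}$ with all pairwise inner products equal to $a$. For $a$ near $\tau$, the set $\mathcal O=\{y\in S:\langle y,x_k\rangle=\tau\text{ for all }k\}$ is a round circle. Its radius $r$ satisfies
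$$r^2=1-\frac{(d-2)\tau^2}{1+(d-3)a},$$
which exceeds $1-\tau$ at $a=\tau$. Two points of $\mathcal O$ have inner product $\tau$ exactly when their central angle $\phi$ solves $r^2(1-\cos\phi)=1-\tau$. This angle varies continuously and strictly monotonically with $a$, so we may choose $a$ with $\phi/\pi$ irrational.

By (A.3), $f(\mathcal O)$ is the intersection of $S$ with an affine subspace. Being homeomorphic to a circle, it is a round circle. In angular coordinates, $f$ induces a homeomorphism $\psi$ of $\mathbb R/2\pi\mathbb Z$. By (A.3), the increment $\psi(\theta+\phi)-\psi(\theta)$ takes at most two values, so it is constant by continuity.

The multiples of $\phi$ are dense. Therefore $\psi(\theta+\theta')-\psi(\theta)$ is free of $\theta$ for every $\theta'$. Thus $\psi-\psi(0)$ is a continuous automorphism of the circle, and $\psi(\theta)=\psi(0)\pm\theta$. So $f$ multiplies Euclidean distances on $\mathcal O$ by a constant $\lambda$. By (A.3), $\lambda^2=(1-\tau')/(1-\tau)$.

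The same argument applies to every rotation of $\mathcal O$, and any two points at distance at most $2r$ lie on one of these. Hence $f$ multiplies the lengths of curves, and so geodesic distances, by $\lambda$. As $f$ is a bijection of $S$, this forces $\lambda=1$. Thus $\tau=\tau'$ and $f$ is orthogonal. Hausdorff convergence to the graph of $f$ now contradicts the choice of the sequence. □

**Proof of Lemma A2.** By (A.1), $c_\tau+K_\tau\succeq0$. By compactness and norm-continuity, it suffices to show for each $\tau$ that its null space consists of rotation fields. This null space is finite-dimensional and invariant under rotations, so its elements are smooth.

Let $\zeta$ be such a field. The function $F(x,y)=\langle\zeta(x),y\rangle+\langle x,\zeta(y)\rangle$ vanishes on the regular hypersurface $\langle x,y\rangle=\tau$. Hence $F=m\cdot(\langle x,y\rangle-\tau)$ with $m$ smooth.

At a point of this hypersurface, take orthonormal $e,e'$ orthogonal to both $x$ and $y$. Differentiating in $x$ along $e$ and in $y$ along $e'$ gives
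$$\langle\partial_e\zeta(x),e'\rangle+\langle e,\partial_{e'}\zeta(y)\rangle=m\,\langle e,e'\rangle=0 .$$
Put $\mathcal S_x=\langle\partial_e\zeta(x),e'\rangle+\langle\partial_{e'}\zeta(x),e\rangle$. Exchanging $e$ and $e'$ and adding yields $\mathcal S_x+\mathcal S_y=0$.

Now fix any $x$ and any orthonormal tangent vectors $e,e'$ at $x$. Since $d\ge5$, there are $y,z\perp e,e'$ such that $x,y,z$ have pairwise inner products $\tau$. The three resulting equations give $\mathcal S_x=0$. So the symmetrised derivative of $\zeta$ is everywhere a multiple of the metric; that is, $\zeta$ is a conformal Killing field.

The conformal Killing fields of the sphere are $\zeta(x)=Wx+v-\langle v,x\rangle x$, with $W$ antisymmetric and $v\in\mathbb R^d$. For these, $F=(1-\tau)\langle v,x+y\rangle$ on the hypersurface. Therefore $v=0$. □

**Proof of Lemma A3.** Let $p=\lceil20\log n\rceil$. We use the moment form of the inequality of Rudelson (1999), which follows from symmetrisation and the noncommutative Khintchine inequality. For at most $n$ independent random vectors $\xi_j$ in a Hilbert space, it states that
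$$\Big\|\,\big\|\textstyle\sum_j\xi_j\otimes\xi_j\big\|^{1/2}\Big\|_{L^p}\le C\big\|\sum_j\mathbb E\,\xi_j\otimes\xi_j\big\|^{1/2}+C\sqrt p\,\big\|\max_j|\xi_j|\big\|_{L^p}. \tag{A.4}$$

Fix a set $I$ of nodes and consider the block with rows in $I$ and columns in $I^c$. Given $(U_i)_{i\in I}$, its columns $\xi_j$ are independent. By (3), $\sum_j\mathbb E\,\xi_j\otimes\xi_j\preceq BnG$, where $G$ is the Gram matrix of the functions $k(U_i,\cdot)\in L^2(\nu)$, $i\in I$.

Applying (A.4) to these functions gives
$$\big\|\|G\|^{1/2}\big\|_{L^p}\le C(\sqrt n\,\kappa_k+\sqrt{p\Lambda}).$$
Given $U_j$, the quantity $|\xi_j|^2$ is a sum of independent terms in $[0,\Lambda^2]$, with mean at most $Bn\Lambda$. Bernstein's inequality and $p\Lambda\le Cn$ give $\|\max_j|\xi_j|\|_{L^p}\le C\sqrt{n\Lambda}$.

A conditional application of (A.4) to the columns now bounds the $L^p$ norm of the block by $C(n\kappa_k+\sqrt{np\Lambda})$. The full matrix is four times the average of these blocks, padded with zeros, over a uniformly random $I$. Minkowski's and Markov's inequalities finish the proof. □

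**Proof of Lemma A4.** Put $\alpha_i=1/\{n\bar q(U_i)\}$, so that $\mathbb E\sum_i\alpha_ig(U_i)=\int g\,d\nu$ for every bounded $g$. Write $\|f\|_\alpha^2=\sum_i\alpha_i|f_i|^2$. By (3), this norm is equivalent to $\|\cdot\|_n$. Let $\eta>0$ be a small constant. The constants $C$ in Steps 2 and 3 do not depend on $\eta$.

*Step 1. A good event.* For each grid point $\bar\tau\in s\mathbb Z\cap[\tau_0/2,1-\tau_0/2]$, let $k^\pm$ be the indicator of the shell
$$s<\pm(\langle x,y\rangle-\bar\tau)\le2s,$$
normalised so that $\int k^\pm(x,y)\,d\nu(y)=1$. Then $k^\pm\le C/s$. Each $k^\pm$ is an average of operators $T_{\tau''}$ with $|\tau''-\bar\tau|\le2s$, so $\|k^\pm-T_{\bar\tau}\|\to0$ uniformly in $\bar\tau$.

Put $k=(k^++k^-)/2$ and $\tilde k=(k^+-k^-)/2$, and write $k_{ij}=k(U_i,U_j)$, and similarly for the other kernels. Let $T^N$ be the kernel of $T_{\bar\tau}$ restricted to harmonics of degree at most $N$. Let $\mathcal P$ be the span of the tangential parts of the fields $x\mapsto e_ax_bY(x)$, with $Y$ such a harmonic. This finite-dimensional space contains the rotation fields.

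Choose $N$ large, then $C_0$ large, then $n$ large. Then $\|T_{\bar\tau}-T^N\|\le\eta$, and with probability at least $1-n^{-11}$ the following hold for all grid points.

(E1) For all $i$ and all unit vectors $e\perp U_i$, up to errors of size at most $\eta$,
$$\textstyle\sum_j\alpha_jk^\pm_{ij}=1,\qquad\sum_j\alpha_jk^\pm_{ij}U_j=\bar\tau U_i,\qquad\sum_j\alpha_jk^\pm_{ij}\langle e,U_j\rangle^2=c_{\bar\tau}.$$

(E2) For $k'=\tilde k$ and for $k'=k-T^N$, and for all $f,g\in\mathbb R^n$,
$$\textstyle\big|\sum_{i,j}\alpha_i\alpha_jk'_{ij}f_ig_j\big|\le\eta\|f\|_\alpha\|g\|_\alpha.$$

(E3) For all $P\in\mathcal P$, we have $\sum_i\alpha_i|P(U_i)|^2\le(1+\eta)\|P\|^2_{L^2}$. Moreover, $\|\sum_i\alpha_iU_iU_i^\top-I/d\|\le\eta$.

For (E1), condition on $U_i$ and consider each monomial in $U_j$ of degree at most two. The summands are independent. Their size and their total variance are at most $C/(ns)$, and omitting $j=i$ changes the mean by at most $C/(ns)$. Bernstein's inequality gives a deviation of at most $CC_0^{-1/2}$ with probability at least $1-n^{-20}$. The integrals equal the stated values up to $O(s)$.

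Statement (E2) is Lemma A3 with $\Lambda=C/s$; the diagonal of $T^N$ contributes $O(1/n)$. Statement (E3) follows from Hoeffding's inequality. A union bound covers all nodes and the at most $n$ grid points. The first claim of the lemma follows from (E3).

*Step 2. A lower bound for a quadratic form.* Let $O$ minimise $\|O^\top V-U\|_\alpha$. Then $\|(O-I)U\|_\alpha\le C\epsilon$, so $\|O-I\|\le C\epsilon$ by (E3). Put
$$\delta_i=O^\top V_i-U_i,\qquad t=\tau'-\tau,\qquad a_i=|\delta_i|+|t|/2 .$$
Then $\max_i|\delta_i|\le C\epsilon$. Write $\delta_i=\zeta_i-|\delta_i|^2U_i/2$, where $\zeta_i\perp U_i$ and $|\delta_i|/2\le|\zeta_i|\le|\delta_i|$. The first-order condition for $O$ is $\sum_i\alpha_i\langle\zeta_i,WU_i\rangle=0$ for all antisymmetric $W$.

Take the grid point $\bar\tau$ nearest to $\tau$, and define
$$\ell_{ij}=\langle\zeta_i,U_j\rangle+\langle U_i,\zeta_j\rangle-t,\qquad Q=\textstyle\sum_{i,j}\alpha_i\alpha_jk_{ij}\ell_{ij}^2 .$$
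Expand the square. Use (E1) for the terms that involve only one $\zeta$, and (E2) for the terms that involve both $\zeta_i$ and $\zeta_j$. This gives
$$Q\ge2c_{\bar\tau}\|\zeta\|_\alpha^2+2Q_N+t^2-C\eta\|a\|_\alpha^2,$$
where
$$Q_N=\sum_{i,j}\alpha_i\alpha_jT^N(U_i,U_j)\langle\zeta_i,U_j\rangle\langle U_i,\zeta_j\rangle .$$

Let $\zeta^0\in\mathcal P$ be defined by $\langle\zeta^0,P\rangle_{L^2}=\sum_i\alpha_i\langle\zeta_i,P(U_i)\rangle$ for all $P\in\mathcal P$. This field is orthogonal to the rotation fields. Taking $P=\zeta^0$ and using (E3) gives $\|\zeta^0\|_{L^2}^2\le(1+\eta)\|\zeta\|_\alpha^2$.

Expanding $T^N$ in harmonics shows that $Q_N$ depends on $(\zeta_i)$ only through these moments. Hence
$$Q_N=\sum_{a,b}\langle\zeta^0_ax_b,T^N(x_a\zeta_b^0)\rangle_{L^2}\ge\langle\zeta^0,K_{\bar\tau}\zeta^0\rangle-\eta\|\zeta^0\|_{L^2}^2\ge-(c_{\bar\tau}-c_1+\eta)\|\zeta^0\|_{L^2}^2 .$$
The last step is Lemma A2, where we may assume $c_1\le c_{\bar\tau}$. For small $\eta$, we conclude that
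$$Q\ge c\|a\|_\alpha^2. \tag{A.5}$$

*Step 3. Using the one-sided constraints.* Consider a pair with $k_{ij}>0$. Then (A.2) applies, and its sign $\sigma_{ij}$ satisfies $\sigma_{ij}k_{ij}=\tilde k_{ij}$. We have
$$\langle V_i,V_j\rangle-\tau'=(\langle U_i,U_j\rangle-\tau)+\ell_{ij}+r_{ij},\qquad|r_{ij}|\le|\delta_i|^2+|\delta_j|^2\le C\epsilon(a_i+a_j).$$
Therefore
$$\sigma_{ij}\ell_{ij}\ge-\{3s+C\epsilon(a_i+a_j)+u_i+u_j\}.$$
Multiply this by $a_i+a_j-\sigma_{ij}\ell_{ij}$, which lies in $[0,2(a_i+a_j)]$. We obtain
$$\ell_{ij}^2\le\sigma_{ij}\ell_{ij}(a_i+a_j)+2(a_i+a_j)\{3s+C\epsilon(a_i+a_j)+u_i+u_j\}.$$

Now sum with weights $\alpha_i\alpha_jk_{ij}$. By symmetry, the first term on the right contributes
$$2\textstyle\sum_{i,j}\alpha_i\alpha_j\tilde k_{ij}\,(\langle\zeta_i,U_j\rangle-t/2)\,(a_i+a_j).$$
The part containing $a_i$ is at most $C\eta\|a\|_\alpha^2$, by (E1). The part containing $a_j$ obeys the same bound, by (E2) applied to each coordinate. The remaining terms are bounded by (E1) and the Cauchy–Schwarz inequality. Altogether,
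$$Q\le C(\eta+\epsilon)\|a\|_\alpha^2+C(s+\|u\|_\alpha)\|a\|_\alpha .$$
For small $\eta$ and $\epsilon_0$, comparison with (A.5) gives $\|a\|_\alpha\le C(s+\|u\|_\alpha)$. This proves the lemma. □

### A.3 Proof of Theorem 1: Reconstruction

The constants $C$ below do not depend on $\epsilon_1$ or $\gamma$.

*Step 1. Initialisation.* Apply Hoeffding's inequality first to all nodes and then to $J$. For large $C_\gamma$ and $n$, the configuration $U$ satisfies (b) with probability at least $1-n^{-11}$. We work on this event and on the event of Lemma A4. Neither event depends on $\tau$.

The pair $(U,\tau)$ is admissible, and so is its rounding to cell centres and to $\gamma\mathbb Z$. Hence the search succeeds. By Lemma A1, a small $\gamma$ ensures that $V^0$ is uniformly as close as we wish to a copy $U^*$ of $U$.

Rotate $U^*$ so as to minimise $\|U^*-V^0\|_n$. Since $n^{-1}\sum_iU_iU_i^\top\succeq I/C$, this increases the maximal error by at most a constant factor. We may thus choose $\gamma$ so that $U^*=V(z^*)$ with $\max_i|z_i^*|\le\epsilon_1$. The first-order condition for the rotation says that $z^*$ satisfies (5).

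*Step 2. Contraction.* Put $e_k=\|z^k-z^*\|_n$. For $(i,j)\in\mathcal E$, the second derivatives of $G_{ij}$ are bounded. Hence
$$|G_{ij}(z)-G_{ij}(z^k)-\nabla G_{ij}(0)^\top(z-z^k)|\le C\epsilon_1(|z_i-z_i^k|+|z_j-z_j^k|). \tag{A.6}$$
It follows that $(z^*,\tau)$ satisfies (6) with slacks $C\epsilon_1|z_i^*-z_i^k|$. So the minimiser has $\|u\|_n\le C\epsilon_1e_k$.

Write $V=V(z^{k+1})$. By (6) and (A.6),
$$(2A_{ij}-1)\{G_{ij}(z^{k+1})-\tau^{k+1}\}\ge-u_i'-u_j'\quad\text{on }\mathcal E,\qquad\text{where }\|u'\|_n\le C\epsilon_1(e_k+e_{k+1}).$$
Undo on $V$ the orthogonal map and the signs that take $U$ to $U^*$. For small $\epsilon_1$, every pair in (A.2) belongs to $\mathcal E$, and its inner product is positive in both configurations. Thus (A.2) holds under either rule.

Lemma A4 gives an orthogonal $O$ with $\|O-I\|\le C\epsilon_1$ and
$$\|V-OU^*\|_n+|\tau^{k+1}-\tau|\le\Psi:=C\{s+\epsilon_1(e_k+e_{k+1})\}.$$

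It remains to remove $O$. Put $W=(O-O^\top)/2$, so that $\|O-I-W\|\le\|O-I\|^2/2$. By (5), $\sum_i\langle V_i-U_i^*,WV_i^0\rangle=0$. Therefore
$$\Psi\|W\|\ge n^{-1}\textstyle\sum_i\langle(O-I)U_i^*,WV_i^0\rangle\ge(c-C\epsilon_1)\|W\|^2 .$$
Hence $\|O-I\|\le C\Psi$, and $e_{k+1}\le\|V-U^*\|_n\le C\Psi$.

For small $\epsilon_1$, this gives $e_{k+1}\le Cs+e_k/2$. After $\lceil\log_2n\rceil$ steps, both $e_k$ and $\Psi$ are at most $Cs$. □

### A.4 Proof of Theorem 2: Asymptotic sufficiency

Given $\Xi$, the point $U_i$ is the direction of a $\mathcal N(\mu_i,I_d)$ vector. Its density is
$$q_i(x)=c_d\int_0^\infty r^{d-1}e^{-|rx-\mu_i|^2/2}\,dr .$$
Thus $ce^{-|\mu_i|^2}\le q_i\le C(1+|\mu_i|)^{d-1}$. Under Assumption 1(iii), at least half of the nodes have $|\mu_i|^w\le2b$. Both bounds in (3) follow.

Let $P_h$ be the heat semigroup of the Laplacian $\Delta_S$ on $S$, with kernel $p_h$. Let $R^h$ be obtained by applying the randomisation of Section 3.2 to the true points. We use the fact that the Hellinger distance along a smooth path of densities is at most half the integral of the square root of the Fisher information.

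*Step 1. The noise hides the reconstruction error.* On a compact manifold of dimension $d-1$ with nonnegative Ricci curvature, positive solutions of the heat equation satisfy
$$|\nabla\log p_h|^2-\partial_h\log p_h\le\frac{d-1}{2h}$$
(Li and Yau, 1986). Integrating against $p_h$ gives $\int|\nabla_yp_h|^2/p_h\,d\nu\le(d-1)/(2h)$. Since $p_h(x,y)$ depends only on the distance between $x$ and $y$, we have $|\nabla_xp_h|=|\nabla_yp_h|$. Hence
$$H^2\big(p_h(x,\cdot),p_h(x',\cdot)\big)\le C|x-x'|^2/h .$$

Brownian motion commutes with orthogonal maps and with sign changes. So the law of $R^h$ given $U$ is unchanged if the motions start from any copy of $U$. Condition on the data and on the lists $J$, apply Theorem 1 to each snapshot, and then use convexity. This gives
$$H^2\big(\mathrm{Law}(\Xi,\tilde R),\mathrm{Law}(\Xi,R^h)\big)\le CL\,\frac{(\log n)^2}{nh}+2Ln^{-10}+2\,\mathbb P(\mathcal F). \tag{A.7}$$

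*Step 2. The noise acts at second order.* We have $\partial_hP_hq=P_h\Delta_Sq$. By the Cauchy–Schwarz inequality, $(P_h\Delta_Sq)^2/P_hq\le P_h\{(\Delta_Sq)^2/q\}$. Hence
$$H^2(P_hq_i,q_i)\le\frac{h^2}4\int\frac{(\Delta_Sq_i)^2}{q_i}\,d\nu .$$

The Laplacian is the sum of the second derivatives along the rotations in the coordinate planes. Rotating $q_i$ amounts to rotating the Gaussian mean along a curve $m(r)$ with $|m'|,|m''|\le|\mu_i|$. The corresponding second derivative of $q_i$, divided by $q_i$, is the conditional expectation given $U_i$ of
$$\langle g,m'\rangle^2-|m'|^2+\langle g,m''\rangle,\qquad g\sim\mathcal N(0,I_d).$$
This variable has second moment at most $2|\mu_i|^4+|\mu_i|^2$. Thus $H^2(P_hq_i,q_i)\le Ch^2(1+|\mu_i|^4)$.

Given $\Xi$, all points are independent. Summing over nodes and snapshots yields
$$H^2\big(\mathrm{Law}(\Xi,R^h),\mathrm{Law}(\Xi,R)\big)\le CLnh^2+2\,\mathbb P(\mathcal F). \tag{A.8}$$
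With $h=(\log n/n)^{2/3}$, the leading terms of (A.7) and (A.8) are both of order $Ln^{-1/3}(\log n)^{4/3}$. The triangle inequality gives (4). Small values of $n$ are covered by enlarging the constant in the first term. □

### A.5 Proofs of the remaining results

**Proof of Corollary 1.** One deficiency is zero, because $A$ is a function of $R$. The other is at most the square root of the right side of (4). If Assumption 1(iii) holds almost surely, then $\mathbb P(\mathcal F)=0$. Otherwise, Markov's inequality gives $\mathbb P(\mathcal F)\le C'L/b$, with $C'$ independent of $b$. Let $n\to\infty$ and then $b\to\infty$. □

**Proof of Corollary 2.** (i) The score of a statistic $Z$ is $\mathbb E(\dot\ell\mid Z)$ (Le Cam and Yang, 1988). Write $v(f\mid Z)=\|f-\mathbb E(f\mid Z)\|_{L^2}$. Then
$$0\le I_R-I_A=v(\dot\ell\mid A)^2-v(\dot\ell\mid R)^2\le v(\dot\ell\mid\tilde R)^2-v(\dot\ell\mid R)^2 .$$
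Put $\sigma=\|\dot\ell\|_{L^4}$, and let $f$ be $\dot\ell$ clipped to $[-m,m]$. Then $\|\dot\ell-f\|_{L^2}\le\sigma^2/m$. So replacing $\dot\ell$ by $f$ changes each $v^2$ by at most $2\sigma^3/m$.

Evaluating the regression function of $f$ on $R$ at $\tilde R$ shows that
$$v(f\mid\tilde R)^2\le v(f\mid R)^2+4m^2\Delta .$$
The choice $m=\sigma\Delta^{-1/3}$ proves (i).

(ii) Represent the data in the form (1), with $\varsigma_i^2=\kappa/2$ and a Gaussian signal of covariance $\Sigma-\kappa I/2\succeq\Sigma/2$. The moments $\mathbb E|\mu_i|^w$ are uniformly bounded. As in Corollary 1, $\Delta$ can therefore be made to tend to zero uniformly in $\Sigma$.

The score of the signal is a centred Gaussian quadratic form with $\mathbb E\dot\ell^2\le4I_X(D)$. Hypercontractivity gives $\|\dot\ell\|_{L^4}\le3\|\dot\ell\|_{L^2}$. Now apply (i). □

**Proof of Proposition 1.** Take the equicorrelation matrices with common correlations $\tau/4$ and $\tau/2$. A sample correlation deviates from its population value by more than $\tau/10$ with probability at most $Ce^{-cw}$.

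For large $C_\tau$, a union bound shows that under both models the graph has no edges between distinct nodes, with probability tending to one. On the other hand, $R_{12}$ distinguishes the two models with vanishing error. Hence no kernel applied to $A$ approximates both laws of $R$ within total variation less than $1/2-o(1)$. □
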